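# On the conditional minimax rate in estimation at a point under multi-index constraint: from noisy to exact observations

Claude

*Autonomous unpublished manuscript*

**Résumé.** On estime en un point intérieur une fonction « multi-index » dont les indices orthonormés sont inconnus et dont le lien appartient à une classe de Hölder anisotrope donnée. Le plan d'expérience est i.i.d., de densité minorée et majorée sur un cube. Le bruit gaussien peut être arbitrairement petit, voire nul. Hors du cas isotrope de dimension pleine, on détermine à une constante près le risque minimax conditionnel au plan d'expérience. Il contient un terme nouveau, dont l'exposant logarithmique change de forme à la régularité deux. Pour les sommes d'au moins deux telles fonctions observées sans bruit, le facteur logarithmique devient $\exp(\Theta(\sqrt{\ln n}))$.

**Mots-clés.** Modèle multi-index, Vitesse minimax, Petit bruit, Reconstruction optimale.

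**Abstract.** A function of $m$ unknown orthonormal indices in $\mathbb R^d$, whose link has known Hölder smoothness $(\beta_1,\dots,\beta_m)$, is estimated at an interior point. Either $m<d$ or the $\beta_j$ are not all equal. The design is i.i.d. with a density bounded above and below on a cube. The noise is Gaussian, of bounded level $\sigma\ge0$. We prove that, with high probability, the minimax risk conditional on the design is of order
$$\Big(\frac{\sigma^2\ln n}{n}\Big)^{\frac{\gamma}{2\gamma+1}}+\Big(\frac{\ln^\nu n}{n}\Big)^{\gamma},\qquad \frac1\gamma=\sum_{j}\frac1{\beta_j},\qquad \nu=\max\Big\{1,\sum_j\frac1{\min(\beta_j,2)}\Big\}.$$
The second term is a new price for not knowing the indices. For exact observations of a sum of a fixed number $K\ge2$ of such functions, the conditional rate is $n^{-\gamma}\exp(\Theta(\sqrt{\ln n}))$. For a single function, exact observations and $\nu>1$, the unconditional minimax risk is of strictly smaller order than the conditional one.

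**Keywords.** Multi-index model, Minimax rate, Small noise, Optimal recovery, Random design.

## 1 Introduction

This paper studies the cost of not knowing the index vectors of a multi-index function as the noise level decreases to zero. One observes
$$Y_i=F(X_i)+\sigma\xi_i,\quad i=1,\dots,n,\qquad F(x)=f(\theta_1^\top x,\dots,\theta_m^\top x),\tag{1}$$
and estimates $F(t)$. Neither $f$ nor the $\theta_j$ are known.

Write $\mathbf X=(X_1,\dots,X_n)$. For a class $\mathbb F$ and $r\ge1$ there are two natural minimax risks:
$$\mathcal R_t(\mathbb F\,|\,\mathbf X)=\inf_{\widetilde F}\sup_{F\in\mathbb F}\Big(\mathbb E_F\big[|\widetilde F(t)-F(t)|^r\,\big|\,\mathbf X\big]\Big)^{1/r},\qquad
\mathcal R_t(\mathbb F)=\inf_{\widetilde F}\sup_{F\in\mathbb F}\Big(\mathbb E_F|\widetilde F(t)-F(t)|^r\Big)^{1/r}.$$
The conditional risk is the best guarantee available for the design actually drawn. At $\sigma=0$ it is the error of optimal recovery from the values $F(X_i)$.

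For a fixed noise level and a link of effective smoothness $\gamma$, Serdyukova (talk; 2018; 2026) showed that
$$\mathcal R_t(\mathbb F)\gtrsim (n^{-1}\ln n)^{\gamma/(2\gamma+1)}.\tag{2}$$
With known indices there is no logarithm, so the unknown indices divide the sample size by $\ln n$. Lepski and Serdyukova (2014) attained (2) in regression for $m=1$, $d=2$. Serdyukova (2026, Section 4) lists the upper bound for $m\ge2$ as open. In white noise, such upper bounds are obtained by comparing commuting kernels [Goldenshluger and Lepski (2008)]. The regression version of this method weights the observations by the inverse design density, and its stochastic error does not vanish with $\sigma$.

Small noise is well understood without structural constraints. See Bauer et al. (2017) and Krieg and Sonnleitner (2024) for exact values at random points, and DeVore et al. (2025) for rates that track the noise level. For ridge functions, Cohen et al. (2012), Fornasier et al. (2012) and Mayer et al. (2015) study queries chosen by the user.

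**The question and the answer.** The logarithm in (2) comes from the largest of polynomially many noise averages. Does the price disappear with the noise? For the conditional risk it does not, and it usually grows. At $\sigma=0$ the sample size is divided by $\ln^\nu n$, and $\nu\ge m/2$ however smooth the link is.

The reason is geometric. Put a bump at $t$ in one orientation. Cancel it at each design point it covers by a slightly lower bump in a second orientation, cancel these in the first orientation, and continue. If this cascade dies out, it yields two multi-index functions that agree on the whole design and differ at $t$. The exponent $\nu$ reflects how sharp the peak of a Hölder bump can be: beyond smoothness two, no peak is sharper than a parabola. For the upper bound we show that a higher discrepancy forces a cascade that doubles at each generation until it runs out of room.

Several ingredients are borrowed. Paths alternating between two families of level sets go back to Diliberto and Straus (1951). The rotated bumps in Section 3.2 are those of Lepski and Serdyukova (2014) and Serdyukova (2026). Section 3.3 combines the commutation idea of Goldenshluger and Lepski with self-correction by majority, as in Rubinfeld and Sudan (1996). The estimator compares convex classes in pairs, as in Cai and Low (2004) and Goldenshluger et al. (2015).

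## 2 Main results

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$, let $D_j^l$ be the $l$th derivative in the $j$th variable, and let $e_j$ be the coordinate vectors.

**Definition 1** *For $\boldsymbol\beta\in(0,\infty)^m$ and $L>0$, the class $\mathbb H_m(\boldsymbol\beta,L)$ consists of the functions $f:\mathbb R^m\to\mathbb R$ such that, for each $j$, the derivatives $D_j^lf$, $0\le l\le\lfloor\beta_j\rfloor$, are continuous and bounded by $L$, and*
$$\big|D_j^{\lfloor\beta_j\rfloor}f(z+ye_j)-D_j^{\lfloor\beta_j\rfloor}f(z)\big|\le L|y|^{\beta_j-\lfloor\beta_j\rfloor}\qquad\forall z\in\mathbb R^m,\ y\in\mathbb R .$$

**Definition 2** *For $d\ge2$ and $1\le m\le d$, the class $\mathbb F=\mathbb F_{m,d}(\boldsymbol\beta,L)$ consists of the functions $F(x)=f(\Theta x)$, where $f\in\mathbb H_m(\boldsymbol\beta,L)$ and $\Theta$ has orthonormal rows $\theta_1,\dots,\theta_m\in\mathbb R^d$. The class $\mathbb F^{[K]}$ consists of the sums of $K$ members of $\mathbb F$.*

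**Regression model:** In (1) the $\xi_i$ are independent standard Gaussian variables, independent of $\mathbf X$. The level $\sigma\ge0$ is known and may depend on $n$. We put $\mathcal D=[-1,1]^d$ and take $t\in\frac12\mathcal D$.

**Assumption 1** *The $X_i$ are i.i.d. on $\mathcal D$, with a density satisfying $0<\underline g\le g\le\overline g<\infty$.*

The density need not be known or continuous.

**Assumption 2** *Either $m<d$, or $m=d$ and the $\beta_j$ are not all equal.*

Define
$$\psi_n=L^{\frac1{2\gamma+1}}\Big(\frac{\sigma^2\ln n}{n}\Big)^{\frac\gamma{2\gamma+1}}+L\Big(\frac{\ln^\nu n}{n}\Big)^\gamma,\qquad
\frac1\gamma=\sum_{j=1}^m\frac1{\beta_j},\qquad \nu=\max\Big\{1,\sum_{j=1}^m\frac1{\min(\beta_j,2)}\Big\}.\tag{3}$$
In the statements below $r\ge1$ and $A>0$ are arbitrary. The positive constants $c,C,n_0$ depend only on $d,\boldsymbol\beta,\underline g,\overline g,r,A$ and $K$.

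**Theorem 1** *Let Assumptions 1 and 2 hold, $n\ge n_0$, $L>0$ and $0\le\sigma\le Ln^{1/4}$.*

*(i) For each $t\in\frac12\mathcal D$, with probability at least $1-n^{-c}$,*
$$\mathcal R_t(\mathbb F\,|\,\mathbf X)\ge c\,\psi_n .$$

*(ii) There is an estimator $\widehat F$ with values in $\mathbb F$, depending on $g$ only through $\underline g$, such that with probability at least $1-n^{-A}$,*
$$\sup_{F\in\mathbb F}\Big(\mathbb E_F\Big[\sup_{t\in\frac12\mathcal D}|\widehat F(t)-F(t)|^r\,\Big|\,\mathbf X\Big]\Big)^{1/r}\le C\psi_n .$$

**Corollary 1** *Under the conditions of Theorem 1, $\mathcal R_t(\mathbb F)\le C\psi_n$. If also $\sigma\ge Ln^{-\gamma}(\ln n)^{\nu\gamma+(\nu-1)/2}$, then $\mathcal R_t(\mathbb F)$ has the exact order of the first term in (3).*

In particular, (2) is sharp in this model for all $m$, $d$ and $\boldsymbol\beta$ allowed by Assumption 2. For sums of multi-index functions, the price at $\sigma=0$ exceeds every power of $\ln n$.

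**Theorem 2** *Let Assumptions 1 and 2 hold, $K\ge2$, $\sigma=0$ and $n\ge n_0$. For each $t\in\frac12\mathcal D$, with probability at least $1-n^{-c}$,*
$$Ln^{-\gamma}e^{c\sqrt{\ln n}}\le\mathcal R_t(\mathbb F^{[K]}\,|\,\mathbf X)\le Ln^{-\gamma}e^{C\sqrt{\ln n}} .$$

The last result shows that the conditioning in Theorem 1(i) is essential.

**Theorem 3** *Let Assumption 1 hold, $\sigma=0$, $n\ge n_0$ and $t\in\frac12\mathcal D$. Then $\mathcal R_t(\mathbb F)\le CL(n^{-1}\ln n)^\gamma$.*

**Remark 1** *For an isotropic link of smoothness $\beta$, $m<d$ and $\sigma=0$, the rate in Theorem 1 is*
$$L\,n^{-\beta/m}(\ln n)^{\max\{1,\ \beta/2,\ \beta/m\}}.$$
*The ambient dimension is absent, as the principle of Stone (1985) predicts. In general $\nu>1$, except when $m=1$, $\beta_1\ge1$, or $m=2$, $\beta_1,\beta_2\ge2$. When $\nu>1$ and $\sigma=0$, the conditional and unconditional risks have different orders although the design is ancillary; compare Brown (1990).*

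**Remark 2** *We do not determine the exact order of the unconditional risk below the threshold in Corollary 1. Adaptation to $\boldsymbol\beta$ and designs other than those of Assumption 1 are not considered.*

## 3 Proofs

### 3.1 Conventions

By scaling, take $L=1$. Throughout, $n$ is large. We write $|B|$ for volume, $\langle u,v\rangle_n=\sum_iu(X_i)v(X_i)$, and $\|\cdot\|_n$ for the associated seminorm. Put
$$\alpha_j=\min(\beta_j,2),\qquad \nu_0=\sum_j1/\alpha_j,\qquad p=1+\sum_j\lfloor\beta_j\rfloor,\qquad \bar\delta=n^{-\gamma/(8\gamma+4)}.$$
Then $\psi_n/\bar\delta\to0$. Let $\omega(x)$ be the distance from $x\in\mathcal D$ to $\partial\mathcal D$.

*Polynomial approximation.* Let $I_j$ be Lagrange interpolation in the $j$th variable on a box with half-sides $h_j$. Then
$$\mathrm{Id}-I_1\cdots I_m=\sum_jI_1\cdots I_{j-1}(\mathrm{Id}-I_j).\tag{4}$$
Taking $I_j$ of degree $\lfloor\beta_j\rfloor$ shows that each $f\in\mathbb H_m(\boldsymbol\beta,1)$ is, on this box, within $C\sum_jh_j^{\beta_j}$ of a polynomial of degree less than $p$.

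*Nets.* The class $\mathbb F$ is uniformly Hölder continuous. Fix a net of at most $n^C$ matrices $\Theta$, and let $\mathbb F^\circ$ be the corresponding subclass. Choose the net so that each $F\in\mathbb F$ is within $n^{-\gamma-1}$ of $\mathbb F^\circ$, uniformly on $2\mathcal D$. Fix also a grid of at most $n^C$ points of $\mathcal D$. Choose it so that rounding to the grid preserves $\frac12\mathcal D$ and changes $\omega^{2d\gamma}$ and each $F\in\mathbb F$ by at most $n^{-\gamma-1}$. All selections below can be made measurably, since $\mathbb F$ is compact in $C(\mathcal D)$.

*Thinning.* Each $X_i$ is drawn from the uniform law with probability $2^d\underline g$. Hence, on an enlarged space and outside an event of probability $e^{-cn}$, the design contains $\lfloor cn\rfloor$ independent uniform points. In the same way it contains two independent Poisson processes $\Pi_1,\Pi_2$ on $\mathcal D$, each of intensity $\lambda=\underline gn/4$.

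### 3.2 Lower bounds

**Bumps.** If $m=d$, order the variables so that $\beta_1<\beta_d$. Let $\theta_1(\varphi),\dots,\theta_d(\varphi)$ be the standard basis rotated by the angle $\varphi$ in the plane of $e_1,e_d$. Let $\chi$ be smooth, positive exactly on $(-1,1)$, with $0\le\chi\le\chi(0)=1$. Put $\phi_j(y)=e^{-|y|^{\alpha_j}}\chi(y)$, which has Hölder smoothness $\beta_j$.

The bump with angle $\varphi$, centre $z$ and signed height $w$ is
$$G(x)=w\prod_{j=1}^m\phi_j\bigg(\frac{\theta_j(\varphi)^\top(x-z)}{(a_0|w|)^{1/\beta_j}}\bigg).$$
Fix $a_0$ large. Then any finite sum of bumps with a common angle, disjoint supports and $|w|\le\bar\delta$ belongs to $\mathbb F$. Indeed, at most two bumps contribute to any increment.

Given $H\le\bar\delta$, put $h_j=(a_0H)^{1/\beta_j}$ for $j\le m$ and $h_j=1$ for $j>m$. Put also $v_0=nH^{1/\gamma}$ and $\varrho=h_1/h_d$. By Assumption 2, $\varrho\le n^{-10\zeta}$ for a constant $\zeta\in(0,1/10)$.

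The support of a bump meets $\mathcal D$ in volume at most $C|w|^{1/\gamma}$. If $|w|\le H$, intersecting two strips in the plane of rotation gives
$$\big|\mathcal D\cap\operatorname{supp}G\cap\{x:|\theta_1(\varphi')^\top x-y|\le2h_1\}\big|\le\frac{C\varrho v_0}{n|\sin(\varphi-\varphi')|}\qquad\forall y\in\mathbb R.\tag{5}$$

**The cascade.** Let $q\in\{2,3\}$, use the angles $0,\dots,(q-1)\pi/3$, and suppose $v_0\le n^\zeta$. Start with the bump of angle $0$, centre $t$ and height $H$, and process bumps in order of creation.

To process $G$, reveal the design points in its support that have not yet been revealed. For each such point $X$ and each of the other $q-1$ angles, create a bump with centre $X$ and height $-G(X)/(q-1)$. Stop with failure if

(a) more than $n^{2\zeta}$ bumps have been created, or

(b) a new bump with angle $\varphi$ and centre $X$ has $|\theta_1(\varphi)^\top(X-X')|\le2h_1$, where $X'\ne X$ is $t$ or a point revealed so far.

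Suppose there is no failure. Then bumps with the same angle have disjoint supports, so their sum is in $\mathbb F$. Let $u$ be the sum of all bumps. Only the first bump covers $t$, so $u(t)=H$. An unrevealed design point lies in no support. A revealed point lies in exactly one support for each angle, and the $q$ values there add up to zero. Thus $u$ vanishes on the design.

For $q=2$, $u$ is a difference of two members of $\mathbb F$. For $q=3$, it is a difference of two members of $\mathbb F^{[2]}\subset\mathbb F^{[K]}$. The two members give the same conditional law to the data, so the conditional risk is at least $H/2$.

Before failure, the explored region has probability at most $Cn^{3\zeta-1}\le1/2$. Given the past, the unrevealed points are therefore i.i.d. with density at most $2\overline g$. By (5), one step produces (b) with probability at most $C\varrho(n^{2\zeta}v_0+v_0^2)$, where the second term accounts for pairs of new points. So (b) has total probability at most $Cn^{5\zeta}\varrho$. By Markov's inequality, it remains to choose $H$ so that the expected number of bumps is at most $2n^\zeta$.

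*Case $q=2$.* Give a bump of height $w$ the weight $T=\exp(\Lambda v^{1/\nu_0})$, where $v=n|w|^{1/\gamma}$. On $[-1,1]^m$ we have $\prod_j\phi_j(y_j)^{1/(\gamma\nu_0)}\le1-c\sum_j|y_j|^{\alpha_j}$. So the children of this bump have expected total weight at most
$$CvT\int_{\mathbb R^m}\exp\Big(-c\Lambda v^{1/\nu_0}\sum_j|y_j|^{\alpha_j}\Big)dy\le C\Lambda^{-\nu_0}T .$$
Fix $\Lambda$ so that this is at most $T/2$. All weights are at least one, so the expected number of bumps is at most $2\exp(\Lambda v_0^{1/\nu_0})$. Taking $v_0=(\zeta\Lambda^{-1}\ln n)^{\nu_0}$ gives the lower bound $c(n^{-1}\ln^{\nu_0}n)^\gamma$.

*Case $q=3$.* Heights are now at least halved in each generation. Generation $k$ therefore has expected size at most $\prod_{i<k}(Cv_02^{-i/\gamma})$. For $v_0\ge3$, the sum over $k$ is at most $\exp(C\ln^2v_0)$. Taking $v_0=\exp(c\sqrt{\ln n})$ proves the lower bound in Theorem 2.

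**Rotated bumps.** Let $G_1,\dots,G_N$, with $N=\lfloor n^\zeta\rfloor$, have centre $t$, height $H$ and angles $i/N$. By (5), the expected number of design points in $\operatorname{supp}G_i\cap\operatorname{supp}G_j$, summed over $i\ne j$, is at most $CN^3\varrho v_0$.

First take $v_0=c\ln n$ with $c$ small. With probability at least $1-n^{-c}$, these intersections contain no design point. The remaining parts of the supports are disjoint, and each is empty with probability at least $n^{-\zeta/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some $G_i$ vanishes on the design with probability at least $1-n^{-c}$. This gives the lower bound $c(n^{-1}\ln n)^\gamma$. Together with the case $q=2$, it yields the second term of (3).

Now suppose that the first term of (3), call it $\psi'$, is at least the second. Then $v'=n\psi'^{1/\gamma}\ge\ln n$ and $\psi'^2v'=\sigma^2\ln n$. Take $H=c_1\psi'$. By the Chernoff and Markov inequalities, with probability at least $1-n^{-c}$,
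$$\max_i\|G_i\|_n^2\le CH^2v'=Cc_1^2\sigma^2\ln n,\qquad \sum_{i\ne j}\langle G_i,G_j\rangle_n\le\sigma^2/2 .$$
Given $\mathbf X$, consider the likelihood ratio of the uniform mixture of the $G_i$ to $F=0$. For small $c_1$ its second moment is
$$N^{-2}\sum_{i,j}\exp\big(\sigma^{-2}\langle G_i,G_j\rangle_n\big)\le e^{1/2}+N^{-1}n^{Cc_1^2}\le2 .$$
The total variation distance is thus at most $1/2$, and the Bayes risk under absolute loss is at least $H/8$. This proves Theorem 1(i).

The last prior does not depend on $\mathbf X$. It therefore also gives the lower bound in Corollary 1, whose condition on $\sigma$ says exactly that the first term of (3) is at least the second. ∎

### 3.3 A sampling inequality

**Proposition 1** *Given $A$, there are $C_*,c_*>0$ with the following property. Let $\delta\le\bar\delta$ satisfy $V:=n\delta^{1/\gamma}\ge C_*\ln^\nu n$. With probability at least $1-n^{-A}$, for all $F,F'\in\mathbb F^\circ$,*
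$$\|F-F'\|_n^2\le c_*V\delta^2\quad\Longrightarrow\quad\max_{\mathcal D}\ \omega^{2d\gamma}|F-F'|<\delta .$$

*Proof.* We fix, in this order, a small $\epsilon$, a small $\tau$, a large $C_*$ and a small $c_*$. Unnamed constants, including those in $O(\cdot)$, do not depend on these four. Constants $c_\tau$ may depend on $\tau$ and $\epsilon$.

**Step 1: boxes and tiles.** A *configuration* is a triple $(x_0,\Theta,\Theta')$. Here $\Theta,\Theta'$ are in the net, and $x_0$ is a grid point with $H:=\delta\omega_0^{-2d\gamma}\le4$, where $\omega_0=\omega(x_0)$. There are at most $n^C$ configurations. Fix one, note that $\delta\le H$, and put $\ell_j=\omega_0(\delta H)^{1/(2\beta_j)}$. Then
$$\ell_j^{\beta_j}\le H,\qquad \ell_j\le\omega_0n^{-c},\qquad \omega_0^{d-m}\prod_j\ell_j=V/n.\tag{6}$$

Let $Z$ be a centred cube in $\ker\Theta$ of half-side $c_0\omega_0$. For $0<s\le1$ put
$$E_s=\Big\{\sum_jy_j\theta_j:\ |y_j|\le s^{1/\alpha_j}\ell_j\Big\},\qquad B_s=E_s+Z .$$
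Then $n|B_s|\asymp s^{\nu_0}V$. Primes denote the same objects for $\Theta'$. Choose $c_0$ so that $(p+4)(B_1+B_1')$ lies in the centred ball of radius $\omega_0/8$. Let $U$ be the ball with centre $x_0$ and radius $\omega_0/4$. Now set
$$M=\frac{|B_1+B_1'|}{|B_1|},\quad s=\frac{\tau}{\ln M},\quad \eta=sH,\quad E=E_s,\quad B=B_s,\quad \Omega=B+B' .$$

We have $2^d\le M\le n$, so $s\le\tau$. Also $\Omega\supset s^{\nu_0}(B_1+B'_1)$, and $M$ dominates every power of $\ln M$. Hence
$$n|B|\ge c_\tau C_*,\qquad n|B_\tau|\ge c_\tau V,\qquad n|\Omega|\ge c_\tau Vs^{-2}.\tag{7}$$
Moreover,
$$|B\cap(y+B')|\le|B\cap B'|\le4^d|B|^2/|\Omega|\qquad\forall y.\tag{8}$$
The first inequality follows from symmetry and the Brunn–Minkowski inequality. For the second, $B\cap(y+B')$ contains a translate of $\frac12(B\cap B')$ whenever $y\in\frac12\Omega$, and its volume integrates over $y$ to $|B|^2$.

Call a polynomial *multi-affine* if it has degree at most one in each variable. There is $\kappa\in(0,1/4]$ such that every multi-affine $\phi$ on $[-1,1]^m$ satisfies
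$$\phi\ge\phi(0)\ \text{ on some subcube of half-side }2\kappa.\tag{9}$$
Indeed, $\phi-\phi(0)$ has mean zero and lies in a finite-dimensional space. Its maximum is therefore at least a constant times its Lipschitz norm.

Tile $\mathbb R^d$ by lattice translates of $\kappa B$ (*type 1*), and also by lattice translates of $\kappa B'$ (*type 2*). The *halo* of a tile with centre $z$ is $z+2B$ for type 1 and $z+2B'$ for type 2. Each point lies in at most $J$ halos, where $J$ is a constant. Put $\mu=\lambda|\kappa B|$. By (7), $\mu$ is as large as we wish when $C_*$ is large.

**Step 2: two properties of the design.** Choose $\mathcal Y\subset U$ with at most $Cn$ points and $U\subset\mathcal Y+\Omega$. Consider the sums of two piecewise polynomials of degree less than $p$, one on each tiling. The first property concerns such sums $\phi$.

> **(I)** For all $y\in\mathcal Y$, all $\phi$ and all $h>0$: if $\{|\phi|>h\}\cap(y+(p+4)\Omega)$ has volume at least $\epsilon|\Omega|$, it contains at least $\epsilon\lambda|\Omega|/4$ points of $\Pi_1$.

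On $y+(p+4)\Omega$ these functions form a linear space of dimension at most $C|\Omega|/|B|$. So the sets in (I) have VC dimension at most $v=C|\Omega|/|B|$. Except with probability $2e^{-c\lambda|\Omega|}$, the number $N$ of points in this region is within a factor two of its mean, and then $N/v\asymp\mu$.

By the inequality of Vapnik and Chervonenkis (1971), some frequency deviates from its expectation by more than $\epsilon/(2(p+4)^d)$ with probability at most $4(2eN/v)^ve^{-c\epsilon^2N}$. For large $\mu$ and by (7), (I) thus fails with probability at most $Cne^{-c_\tau V}$.

For the second property, let $\mathcal S$ be a family of $N$ tiles of type $i$ inside $U$. Let $\Pi(\mathcal S)$ be the set of points of $\Pi_i$ in these tiles. Call $\mathcal S$ *good* if

- $\mu N/2\le\#\Pi(\mathcal S)\le2\mu N$, and
- whenever at most $4N$ halos of the other type cover at most a fraction $10^{-4}$ of the volume of $\mathcal S$, they contain fewer than half of the points of $\Pi(\mathcal S)$.

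The first condition fails with probability at most $2e^{-\mu N/8}$. Now condition on $\#\Pi(\mathcal S)=k\ge\mu N/2$ and suppose the second fails. Discard the halos containing no point, and select one point in each remaining halo. At least $k/2-4N\ge k/4$ further points are covered.

There are at most $3^k$ choices of the selected and the further points. Given the positions of the selected points, there are at most $2^{4JN}$ choices of halos. For each choice satisfying the volume condition, all the further points are covered with probability at most $10^{-k}$. Hence, for large $\mu$,
$$\mathbb P(\mathcal S\text{ is not good})\le2e^{-\mu N/8}+2^{4JN}(3/10)^{\mu N/2}\le e^{-\mu N/10}.$$

Let $\mathcal S_0$ consist of all type 1 tiles inside $x_0+B_\tau$, and put $N_k=2^k\#\mathcal S_0$. By (7), $\mu N_0\ge c_\tau V$. A *chain* is a sequence $\mathcal S_0,\dots,\mathcal S_k$ of families of tiles inside $U$ with the following properties. The types alternate, no tile is repeated, $\#\mathcal S_i=N_i$, and the halo of each tile of $\mathcal S_{i+1}$ contains a point of $\Pi(\mathcal S_i)$.

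> **(II)** Every family in every chain is good.

The number of chains $\mathcal S_0,\dots,\mathcal S_k$ whose first $k$ families are good is always at most
$$\prod_{i<k}\binom{\lfloor2J\mu N_i\rfloor}{2N_i}\le(eJ\mu)^{2N_k}.$$
For a fixed sequence, the event of being such a chain depends only on $\Pi(\mathcal S_i)$, $i<k$. It is therefore independent of $\Pi(\mathcal S_k)$. So (II) fails with probability at most $\sum_k(eJ\mu)^{2N_k}e^{-\mu N_k/10}\le Ce^{-c_\tau V}$.

Since $V\ge C_*\ln n$, properties (I) and (II) hold for all configurations with probability at least $1-n^{-A}$. The rest of the proof is deterministic.

**Step 3: splitting the difference.** Suppose that $u=F-F'$ violates the proposition. Multiply $F$ and $F'$ by a common factor in $(0,1]$ so that $\max\omega^{2d\gamma}|u|=\delta$. Some grid point $x_0$ has $\omega_0^{2d\gamma}|u(x_0)|\ge\delta/2$. Since $|u|\le2$, this point and the matrices of $F$ and $F'$ form a configuration, and
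$$|u(x_0)|\ge H/2,\qquad |u|\le CH\ \text{ within distance }\omega_0/2\text{ of }x_0.\tag{10}$$

Write $\Delta_a\phi(x)=\sum_{i=0}^p(-1)^i\binom pi\phi(x+ia)$. By (4) and (6), $F$ is within $O(\eta)$ of a polynomial of degree less than $p$ on each translate of $pB$. The same holds for $F'$ and $pB'$. Thus, everywhere,
$$\Delta_aF=O(\eta)\quad(a\in B),\qquad \Delta_bF'=O(\eta)\quad(b\in B').\tag{11}$$
The opposite differences have the following regularity.

> **(R)** For $x\in U$ and $b\in B'$, the function $\Delta_bF$ oscillates by at most $C\sqrt\tau H$ on $x+E_\tau$. On $x+E$ it is within $O(\eta)$ of its multi-affine interpolant at the vertices.

To see this, note that $\Delta_bF$ is a function of $\Theta x$ with link in $\mathbb H_m(\boldsymbol\beta,2^p)$. By (10) and (11), $\Delta_bF=\Delta_bu+O(\eta)=O(H)$ on $U+2E_1$. Its Taylor polynomial along a segment of direction $\theta_j$ and half-length $\ell_j$ is therefore $O(H)$ as well. So on $U+E_1$ its derivatives of order $l\le\lfloor\beta_j\rfloor$ in this direction are $O(H\ell_j^{-l})$.

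The oscillation bound follows from the first derivative if $\beta_j>1$, and from the Hölder condition otherwise. Linear interpolation over a half-length $s^{1/\alpha_j}\ell_j$ has error $O(sH)$. This follows from the second derivative if $\beta_j>2$, and from the Hölder condition otherwise. Identity (4) completes the proof of (R).

Next we show that $u$ is small on most of the space. At most $c_*Vs^{-2}$ design points have $|u|>\eta$. By (7), this is less than $\epsilon\lambda|\Omega|/4$. Also, $u$ is within $O(\eta)$ of a function $\phi$ as in (I). Hence
$$\big|\{|u|>C\eta\}\cap(x+(p+3)\Omega)\big|\le\epsilon|\Omega|\qquad\forall x\in U.\tag{12}$$

Let $a$ and $b$ be independent and uniform on $B$ and $B'$. Define
$$P(x)=\operatorname{median}_b\Delta_bF(x),\qquad P'(x)=\operatorname{median}_a\Delta_aF'(x),$$
taking midpoints of median intervals. Then $P$ depends only on $\Theta x$, and $P'$ only on $\Theta'x$. By (11),
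$$(\mathrm{Id}-\Delta_a)(\mathrm{Id}-\Delta_b)u=u+\Delta_aF'-\Delta_bF+O(\eta).$$

At a point $x\in U$, the left side is a linear combination of the values $u(x+ia+jb)$, $1\le i,j\le p$. By (8), each $ia+jb$ has density at most $C/|\Omega|$. So (12) gives
$$\Delta_bF(x)-\Delta_aF'(x)=u(x)+O(\eta)$$
with probability at least $1-C\epsilon$. The two terms on the left are independent, and the second lies on each side of $P'(x)$ with probability at least $1/2$. Consequently $\Delta_bF(x)=P'(x)+u(x)+O(\eta)$ with probability at least $1-C\epsilon$. Taking medians, we obtain for **every** $x\in U$
$$P(x)-P'(x)=u(x)+O(\eta),\qquad \mathbb P_b\big(|\Delta_bF(x)-P(x)|>C\eta\big)\le C\epsilon.\tag{13}$$

We need two further properties of $P$, which by symmetry also hold for $P'$. The first is that its large values are rare:
$$\big|\{|P|>C\eta\}\cap(x+3\Omega)\big|\le C\epsilon|\Omega|\qquad\forall x\in U.\tag{14}$$
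Indeed, for each $b$, (11) and (12) give $\Delta_bF=\Delta_bu+O(\eta)=O(\eta)$ on $x+3\Omega$, outside a set of volume $C\epsilon|\Omega|$. A point with $|P|>C\eta$ belongs to this exceptional set for at least half of the $b$. Fubini's theorem gives (14).

The second is that $P$ has no sharp peaks. If $x+E\subset U$, then
$$P\ge P(x)-C\eta\quad\text{on some translate of }2\kappa E\text{ inside }x+E.\tag{15}$$
Indeed, given $y\in x+E$, (13) provides a single $b$ with $\Delta_bF=P+O(\eta)$ at $y$ and at all $2^m$ vertices. By (R), $P(y)$ is then within $O(\eta)$ of the multi-affine interpolant of $P$. Now apply (9).

**Step 4: the cascade cannot die out.** By (10) and (13), one of $|P(x_0)|$ and $|P'(x_0)|$ is at least $H/5$. After exchanging $F$ and $F'$ and changing both signs if necessary, we have $P(x_0)\ge H/5$. By (R) and (13), $P\ge H/6$ on $x_0+B_\tau$, hence on the tiles of $\mathcal S_0$.

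Put $R_k=x_0+Z+Z'+E_\tau+k(E+E')$. This set lies in $x_0+(k+1)(B_1+B_1')$, so it contains at most $C(k+1)^dMs^{-\nu_0}$ tiles. That number is less than $2^k$ at
$$k=k_*:=\lceil C(\ln M+\ln(1/s))\rceil .$$
Since $k_*\le C\ln n$, (6) gives $R_{k_*+1}\subset U$. Define
$$y_0=H/6,\qquad y_{k+1}=y_k-\eta_k-C\eta,\qquad \eta_k=2H\big(c_*V/(\mu N_k)\big)^{1/2}.$$
We have $k_*\eta\le C\sqrt\tau H$ and $\sum_k\eta_k\le C(c_*/c_\tau)^{1/2}H$. So $y_k\ge H/12$ for all $k\le k_*$.

We construct a chain in which the tiles of $\mathcal S_k$ lie in $R_k$, with $P\ge y_k$ on them for even $k$ and $P'\ge y_k$ for odd $k$. Suppose $\mathcal S_k$ has been built, with $k<k_*$, say of type 1. By (II) it is good.

At most $\mu N_k/4$ design points have $|u|>\eta_k$. So, by (13), at least half of the points $X\in\Pi(\mathcal S_k)$ satisfy $P'(X)\ge y_k-\eta_k-O(\eta)$.

Take such a point $X$, and let $z'\in Z'$ be its $Z'$-component in a representation of $X$ as an element of $R_k$. Apply (15) to $P'$ at $X$, and recall that $P'$ is constant along $\ker\Theta'$. This gives a type 2 tile inside $X-z'+Z'+E'\subset R_{k+1}$ on which $P'\ge y_{k+1}$. Its halo contains $X$. Let $\mathcal T$ be the set of tiles obtained in this way.

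Let $Q\in\mathcal S_k$ have centre $x$. A tile of $\mathcal T$ whose halo meets $Q$ lies in $x+3\Omega$, and $P'\ge H/12>C\eta$ on it. By (14), there are at most $C\epsilon|\Omega|/|B|$ such tiles. By (8), each of their halos meets $Q$ in volume at most $C|B|^2/|\Omega|$.

Thus the halos of $\mathcal T$ cover at most a fraction $C\epsilon\le10^{-4}$ of the volume of $\mathcal S_k$. Yet they contain at least half of $\Pi(\mathcal S_k)$. Since $\mathcal S_k$ is good, $\#\mathcal T>4N_k$. Fewer than $N_k$ of these tiles were used earlier, so we can select $2N_k$ new ones to form $\mathcal S_{k+1}$.

At $k=k_*$ we obtain at least $2^{k_*}$ tiles in $R_{k_*}$, a contradiction. ∎

### 3.4 Upper bounds in Theorem 1 and Corollary 1

Apply Proposition 1 with $\delta=C_1\psi_n$, where $C_1$ is large. Put $\rho=(c_*V)^{1/2}\delta$. By (3),
$$\rho\ge c_*^{1/2}C_1\max\{\sigma\sqrt{\ln n},\,n^{-\gamma}\}.$$

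For $\Theta,\Theta'$ in the net and a grid point $t\in\frac12\mathcal D$, consider the vectors $((F-F')(X_i))_{i\le n}$ such that $F,F'\in\mathbb F$ have matrices $\Theta,\Theta'$ and $(F-F')(t)\ge4^{d\gamma}\delta$. They form a compact convex set. If this set is nonempty and avoids the origin, let $w$ be the unit vector pointing to its element of least norm. On the event of Proposition 1, this norm exceeds $\rho$, so $w^\top z>\rho$ for every $z$ in the set.

Let $\|z\|_*=\max_w|w^\top z|$, the maximum being over these at most $n^C$ vectors. Identifying functions with their values on the design, define
$$\widehat F\in\arg\min_{F\in\mathbb F^\circ}\|Y-F\|_* .$$
Let $F^\circ\in\mathbb F^\circ$ approximate the true function. By the Gaussian tail bound, with conditional probability at least $1-n^{-r\gamma}$,
$$\|\widehat F-F^\circ\|_*\le2\|Y-F^\circ\|_*\le C\sigma\sqrt{\ln n}+2n^{-\gamma-1/2}\le\rho .$$
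Then $|\widehat F-F^\circ|<4^{d\gamma}\delta$ at all grid points of $\frac12\mathcal D$, so $|\widehat F-F|\le C\delta$ on $\frac12\mathcal D$. Otherwise the error is at most $2$. Since $\psi_n\ge n^{-\gamma}$, Theorem 1(ii) follows. Averaging over the design with $A=r\gamma$ gives the upper bound in Corollary 1. ∎

### 3.5 Upper bound in Theorem 2

Estimate $F$ by any interpolant in $\mathbb F^{[K]}$. It suffices to bound $u(t)$ for every sum $u$ of $2K$ members of $\mathbb F$ that vanishes on the design.

Put $\delta=(e^{\sqrt{\ln n}}/n)^\gamma$. For the $i$th term of $u$, take the approximating net matrix. Let $B_i$ be the centred box with half-sides $\delta^{1/\beta_j}$ along its rows and $1/\ln n$ in its kernel. These boxes have a common volume $W/n$, with $W\ge e^{\sqrt{\ln n}/2}$.

Let $\mathcal K_i$ be convolution with an even kernel supported on $B_i$, bounded by $Cn/W$, that reproduces polynomials of degree less than $p$. Define $\mathcal K$ by $\mathrm{Id}-\mathcal K=\prod_i(\mathrm{Id}-\mathcal K_i)$. The factors commute, so $|u-\mathcal Ku|\le C\delta$ on $\mathcal D$. The kernel $k$ of $\mathcal K$ is even, is supported within distance $C/\ln n$ of the origin, and satisfies $\|k\|_1\le C$ and $\|k\|_2^2\le Cn/W$.

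Let $U_1,\dots,U_{n'}$, with $n'=\lfloor cn\rfloor$, be independent uniform points contained in the design. On $L_2(\mathbb R^d)$ define
$$S\phi=\frac{2^d}{n'}\sum_{l}k(\cdot-U_l)\,\mathcal K\phi(U_l),\qquad R=\mathbb ES-S .$$
Here $(\mathbb ES)\phi=\mathcal K(\mathbf 1_{\mathcal D}\mathcal K\phi)$.

We use an inequality of Oliveira (2010). If $z_1,\dots,z_{n'}$ are i.i.d. vectors with $\|z_l\|\le M_0$ and $\|\mathbb E\,z_l\otimes z_l\|\le1$, then for $0<y\le1$,
$$\mathbb P\Big(\Big\|\frac1{n'}\sum_lz_l\otimes z_l-\mathbb E\,z_1\otimes z_1\Big\|>y\Big)\le4n'^2e^{-cn'y^2/M_0^2}.$$
The bound does not involve the dimension, so it holds in $L_2$. Together with the Chernoff bound, it gives two facts with probability at least $1-n^{-A}$, simultaneously for all choices of net matrices. First, $\|R\|_{L_2\to L_2}\le e^{-\sqrt{\ln n}/5}$. Second, every translate of every $B_i$ contains at most $CW$ of the $U_l$.

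The kernel $k$ is a finite signed sum of convolutions of the kernels of the $\mathcal K_i$. So the second fact implies $n'^{-1}\sum_l|k(x-U_l)|\le C$ for all $x$. Therefore $|R\phi(x)|$ is at most $C$ times the supremum of $|\mathcal K\phi|$ within distance $C/\ln n$ of $x$. In particular, $\|R\phi\|_\infty\le C\sqrt n\|\phi\|_2$.

Set $u=0$ outside $2\mathcal D$. Since $\mathcal Ku(U_l)=O(\delta)$, we have $u-Ru=O(\delta)$ on $\frac34\mathcal D$. Take $N=\lceil5(\gamma+1)\sqrt{\ln n}\rceil+1$. Then $N$ applications of $R$ at $t$ involve only points of $\frac34\mathcal D$, and
$$|u(t)|\le|R^Nu(t)|+\sum_{j<N}|R^j(u-Ru)(t)|\le C\sqrt n\,e^{-(N-1)\sqrt{\ln n}/5}+C^N\delta\le n^{-\gamma}e^{C\sqrt{\ln n}}.\qquad∎$$

### 3.6 Proof of Theorem 3

Fix the true $F$ and put $\delta=(C_*n^{-1}\ln n)^\gamma$. Consider the sets $\{x\in Q:|F(x)-\phi(x)|>h\}$, where $Q\subset\mathcal D$ is a box of any orientation, $\phi$ is a polynomial of degree less than $p$, and $h\in\mathbb R$. Their VC dimension is bounded independently of $F$. By the $\varepsilon$-net theorem [Haussler and Welzl (1987)], with probability at least $1-n^{-r\gamma}$, each such set of volume at least $Cn^{-1}\ln n$ contains a design point. Work on this event.

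Let $F'\in\mathbb F$ interpolate the data, and suppose that $u=F-F'$ has $\max\omega^{2d\gamma}|u|\ge\delta$. Normalise as in Step 3 of Section 3.3, which leaves the above family of sets unchanged. Use the boxes of Step 1 with $s=\tau$. Statements (10), (11) and (R) remain valid, since they use neither the design nor the net of matrices.

Let $x\in U$. On $x+pB'$, the function $F'$ is within $C\eta$ of a polynomial $\phi$. The part of this box where $|F-\phi|>C\eta$ contains no design point. Its volume is thus at most $Cn^{-1}\ln n$, which is at most $\epsilon|B'|$ for large $C_*$. Hence, for all $b\in B'$ outside a fraction $C\epsilon$, we have $u(x+ib)=O(\eta)$ for $1\le i\le p$. For these $b$,
$$u(x)=\Delta_bu(x)+O(\eta)=\Delta_bF(x)+O(\eta).$$

The box $x_0+B$ contains a design point $X$. Choose one $b$ that serves both $x_0$ and $X$. By (R),
$$H/2\le|u(x_0)|=|u(x_0)-u(X)|\le C\sqrt\tau H,$$
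which is false for small $\tau$. So on this event every interpolant has error at most $4^{d\gamma}\delta$ on $\frac12\mathcal D$. On the complement its error is at most $2$, and the theorem follows. ∎

## Références

Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.* **160**, 93–104.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* **18**, 471–493.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552–576.

Cohen, A., Daubechies, I., DeVore, R., Kerkyacharian, G. and Picard, D. (2012). Capturing ridge functions in high dimensions from point queries. *Constr. Approx.* **35**, 225–243.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

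Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.* **1**, 195–210.

Fornasier, M., Schnass, K. and Vybíral, J. (2012). Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.* **12**, 229–262.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* **9**, 1645–1712.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2**, 127–151.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* **44**, 1346–1371.

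Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42**, 1–28.

Mayer, S., Ullrich, T. and Vybíral, J. (2015). Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* **42**, 231–264.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* **15**, 203–212.

Rubinfeld, R. and Sudan, M. (1996). Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.* **25**, 252–271.

Serdyukova, N. (talk). On the lower bounds for the rates of convergence in estimation at a point under multi-index constraint. Conference communication.

Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* **138**, 183–189.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

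Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689–705.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.
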